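\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate,fullpage,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Bernoulli}{\text{Bernoulli}}
\newcommand{\mat}[4]{\begin{pmatrix}#1&#2\\#3&#4\end{pmatrix}}
\newcommand{\smat}[4]{\left(\begin{smallmatrix}#1&#2\\#3&#4\end{smallmatrix}\right)}

\begin{document}

\title{Differential independence of the Lyapunov exponent and the variance in the CLT for random Fibonacci sequences}
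\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study two random Fibonacci recursions driven by a coin of bias $p$, namely $g_{n+1}=\epsilon_ng_n+g_{n-1}$ with $\epsilon_n\sim\Bernoulli(p)$, and $g_{n+1}=g_n\pm g_{n-1}$. For each model we prove that the Lyapunov exponent, the variance in the CLT, the higher cumulants and all their derivatives in $p$ are algebraically independent over the field of meromorphic functions on $\C$. Thus neither the exponent nor the variance satisfies an algebraic differential equation, and no such equation links them. The same holds for every pair of non-negative $2\times2$ matrices of determinant $\pm1$ such that one matrix is primitive and some product is parabolic. Over the field of rational functions, it holds for almost every pair of positive $d\times d$ matrices, $d\ge2$. We also show that the integers which Majumdar, Mariano, Panzo, Peng and Sisti used to approximate the exponent obey no multiplicative recursion with polynomial exponents.
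\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The aim of this paper is to prove that, in a precise sense, the growth rate of a random Fibonacci sequence and the size of its fluctuations have no closed form. Let $Y_1,Y_2,\dots$ be independent matrices, each equal to $B$ with probability $p$ and to $A$ with probability $1-p$, and let $S_n=Y_n\cdots Y_1$. Put
\begin{equation}\label{eq:Lambda}
\Lambda(p,\theta)=\lim_{n\to\infty}\frac1n\log\mathbb E\big[\|S_n\|^\theta\big],\qquad
\kappa_j(p)=\partial_\theta^j\Lambda(p,0),\quad j\ge1 .
\end{equation}
We call the $\kappa_j$ the \emph{cumulants} of the pair $(A,B)$. In all our models they are real analytic on $(0,1)$. The first is the top Lyapunov exponent $\lambda(p)$, and the second is the variance $\sigma^2(p)$ in the CLT for $\log\|S_n\|$.

The problem of calculating $\lambda$ was emphasized by Kingman \cite{Kingman}, and it has been solved only for special models, see for instance \cite{BL,CN,LR}. Formulas for $\sigma^2$ are rarer still. They are available for certain invariant ensembles \cite{CN}, for singular matrices \cite{BGMNV,MP} and for some disordered systems \cite{DLA,Texier}. In general one has analyticity \cite{Peres91,Peres92,Ruelle} and, for positive matrices, fast algorithms \cite{Pollicott}. Tsitsiklis and Blondel \cite{TB} proved hardness results for algorithms which take the matrices as input, but these leave room for a formula in any one model.

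Random Fibonacci sequences are a natural test case because their invariant measures are known explicitly. For $g_{n+1}=g_n\pm g_{n-1}$ with a fair coin, Viswanath \cite{Viswanath} found the measure and computed $e^\lambda=1.13198824\ldots$. Janvresse, Rittaud and de la Rue treated a biased coin in \cite{JRR08}, and the recursions $g_{n+1}=2\cos(\pi/k)g_n\pm g_{n-1}$ in \cite{JRR10}. In each case $\lambda$ is an integral against a fractal measure.

Our starting point is the work of Majumdar, Mariano, Panzo, Peng and Sisti \cite{MMPPS} on the matrices
\begin{equation}\label{eq:bern}
\mat{\epsilon}{1}{1}{0},\qquad \epsilon\sim\Bernoulli(p),
\end{equation}
whose invariant measure was described by Goswami \cite{Goswami}. They bound $\lambda(p)$ and simulate $\sigma^2(p)$. They also characterize $\lambda(\frac12)$ through a sequence of integers $c_n$, for which they could find no recursion. This raises three questions. Is there a formula for $\lambda(p)$? If $\lambda(p)$ is accepted as a new special function, is there a formula for $\sigma^2(p)$? Do the $c_n$ satisfy a recursion?

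Call a family of analytic functions \emph{differentially independent} over a field of functions if its members and all their derivatives are algebraically independent over that field. Write $\cM(\Omega)$ for the field of meromorphic functions on a domain $\Omega$. Our results are the following.

\begin{enumerate}
\item {\bf The $\Bernoulli(p)$ model} (See Theorem \ref{thm:pairs}): For \eqref{eq:bern}, the functions $\lambda,\sigma^2,\kappa_3,\dots$ are differentially independent over $\cM(\C)$. The same holds whenever $A$ and $B$ are non-negative $2\times2$ matrices of determinant $\pm1$, $B$ is primitive, and some product of $A$'s and $B$'s is parabolic.

\item {\bf The sequence $c_n$} (See Theorem \ref{thm:cn}): The series $\sum_nu^n\log c_n$ satisfies no algebraic differential equation over $\cM(\C)$. In particular, there is no non-trivial recursion $\prod_{i=0}^rc_{n+i}^{P_i(n)}=1$ with polynomials $P_i$.

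\item {\bf The random sign model} (See Theorem \ref{thm:sign}): For each integer $k\ge3$, the cumulants of $g_{n+1}=2\cos(\pi/k)g_n\pm g_{n-1}$ are differentially independent over $\cM(\C)$. Viswanath's recursion is the case $k=3$.

\item {\bf Positive matrices} (See Theorem \ref{thm:generic}): For $d\ge2$ and almost every pair of $d\times d$ matrices with positive entries, the cumulants are differentially independent over $\C(p)$.
\end{enumerate}

Solutions of algebraic differential equations over $\C(p)$ are closed under field operations, composition, inversion and taking primitives. So in these models neither $\lambda$ nor $\sigma^2$ can be built by finitely many such steps from elementary, hypergeometric, elliptic or Painlev\'e functions. We know of no earlier result of this kind for a strongly irreducible model. By contrast, the drift in word length of a nearest neighbor walk on the modular group is an algebraic function of the probabilities \cite{MM}. Our theorems do not exclude infinite series or definite integrals, and they do not decide the arithmetic nature of a given value such as Viswanath's constant.

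The proof starts by summing the powers of the parabolic matrix, which produces a compact transfer operator. This is the inducing method for intermittent maps, and Rugh \cite{Rugh99} showed that induced operators can be continued across their branch cut. In our setting a full turn around the branch point changes the operator by a term of rank one. As a result, the cumulants after $n$ turns are rational functions of $n$. Any differential equation can therefore be differentiated with respect to $n$, and this makes it linear. The solutions of the linear equation behave near $p=1$ like $(1-p)^{-\alpha}/\log(1-p)$ times powers of an iterated logarithm, which is impossible. This last step is in the spirit of the non-holonomicity proofs of Flajolet, Gerhold and Salvy \cite{FGS}.

Section \ref{sec:prelim} collects the classical tools, and Section \ref{sec:criterion} gives a criterion for differential independence. In Section \ref{sec:parabolic} we verify the criterion for a general weighted model with one parabolic generator. Sections \ref{sec:bern} and \ref{sec:sign} reduce the Fibonacci models to that one, and Section \ref{sec:positive} treats positive matrices.

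\section{Preliminaries}\label{sec:prelim}

A matrix $M=\smat abcd$ acts on the Riemann sphere by $M\cdot x=(ax+b)/(cx+d)$. We call $M$ \emph{parabolic} if $M\ne I$ and both eigenvalues equal $1$. A non-negative matrix is \emph{primitive} if one of its powers has positive entries; for order two this means $b,c,a+d>0$. We write
\[
T=\mat1101,\qquad J=\mat0110,\qquad \HH=\{\re x>0\},
\]
and $\overline\HH$ for the closure of $\HH$ in the sphere. For non-negative invertible $M$ and $x\in\HH$, put
\[
(f|M)(x)=(cx+d)^\theta f(M\cdot x).
\]
Then $f|(MM')=(f|M)|M'$.

The following result is in \cite[Chapter V]{BL}.

\begin{thm}[Le Page]\label{thm:lepage}
Let $A,B$ be real $2\times2$ matrices of determinant $\pm1$ which generate an unbounded group preserving no finite set of lines. For small real $\theta$, the number $e^{\Lambda(p,\theta)}$ is a simple isolated eigenvalue of the operator $f\mapsto\mathbb E[\|Y_1\mathbf x\|^\theta f(Y_1\cdot\bar{\mathbf x})]$, $\|\mathbf x\|=1$, on a space of H\"older functions on $\mathbb P^1(\R)$. Moreover $\kappa_1=\lambda$ and $\kappa_2=\sigma^2$.
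\end{thm}

The operator is affine in $p$, so perturbation theory \cite{Kato} shows that $\Lambda$ is analytic near $(0,1)\times\{0\}$, as in \cite{Peres91}. The hypotheses hold if the group contains a parabolic matrix and a matrix which moves its fixed point. This is the case in Sections \ref{sec:bern} and \ref{sec:sign}.

We also need two facts from complex analysis, see \cite{Steinberg} and \cite[Chapter 8]{Olver}.

\begin{thm}[Analytic Fredholm theorem]\label{thm:fredholm}
Let $\mathcal K(u)$ be a holomorphic family of compact operators on a Banach space, with $u$ in a domain of $\C$. If $I-\mathcal K(u)$ is invertible at one point, then its inverse is meromorphic on the domain.
\end{thm}

\begin{thm}[Abel--Plana]\label{thm:plana}
If $\phi$ is holomorphic on $\re y\ge0$ and $|\phi(y)|\le C(1+|y|)e^{-\varepsilon\re y}$ for some $\varepsilon>0$, then
\[
\sum_{k\ge0}\phi(k)=\int_0^\infty\phi(y)\,dy+\frac{\phi(0)}2+i\int_0^\infty\frac{\phi(iy)-\phi(-iy)}{e^{2\pi y}-1}\,dy .
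\]
\end{thm}

For $\theta>0$, a \emph{$\theta$-measure} is a non-zero positive functional $\eta$ on the continuous functions $f$ on $\R^2\setminus\{\mathbf0\}$ with $f(t\mathbf x)=|t|^\theta f(\mathbf x)$. It may be viewed as a finite measure on $\mathbb P^1(\R)$. Invertible matrices act by $(M\eta)(f)=\eta(f\circ M)$, and $-I$ acts trivially. A linear combination of matrices applied to $\eta$ always means the corresponding combination of these operators.

\begin{lem}\label{lem:eigen}
Suppose that the invertible matrices $A,B$ have no common invariant line and $0<p<1$. If a $\theta$-measure satisfies $\eta=e^{-\ell}\big(pB+(1-p)A\big)\eta$ with $\ell\in\R$, then $\ell=\Lambda(p,\theta)$.
\end{lem}

\begin{proof}
If $\eta$ were carried by one line, that line would be invariant under $A$ and $B$. Hence the continuous function $M\mapsto\eta(\|M\,\cdot\,\|^\theta)$ is positive on all non-zero matrices. By homogeneity it is comparable to $\|M\|^\theta$. Thus $\mathbb E[\|S_n\|^\theta]$ is comparable to $\mathbb E[\eta(\|S_n\,\cdot\,\|^\theta)]=e^{n\ell}\eta(\|\cdot\|^\theta)$.
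\end{proof}

\section{A Criterion for Differential Independence}\label{sec:criterion}

From now on $u=e^{-t}$, and $\Sigma=\{\re t>t_0,\ |\operatorname{Im}t|<1\}$ with $t_0$ large. Estimates on $\Sigma$ are uniform for $\theta$ in a small disc about $0$. The ring of holomorphic functions on $U$ is denoted by $\mathcal O(U)$.

\begin{prop}\label{prop:criterion}
Let $P\subset\C\setminus\{0\}$ be finite and let $f_1,\dots,f_{j_0}$ be holomorphic for $|u|<e^{-t_0}$. Let $U\subset e^{-\Sigma}\setminus P$ be a disc with center $u_0>0$. Suppose the following hold.
\begin{enumerate}[(a)]
\item There are a loop $\gamma$ in $\C\setminus P$ based at $u_0$, a number $\zeta_0\neq0$, a function $\chi\in\mathcal O(U)$ and elements
\[
f_j^\zeta\in\mathcal O(U)\big[\zeta,(1-\zeta\chi)^{-1}\big],\qquad f_j^0=f_j,
\]
such that $f_j$ continues meromorphically along $\gamma^n$ to $f_j^{n\zeta_0}$ for every $n\ge1$.
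\item The function $v_j=\partial_\zeta f_j^\zeta|_{\zeta=0}$ is the coefficient of $\theta^j$ in a function $V(t,\theta)$ which is holomorphic for $t\in\Sigma$ and small $\theta$, and
\begin{equation}\label{eq:shape}
V(t,\theta)=e^{\alpha t}\Big(\theta\,C(\theta)\big(t+\tau(\theta)\big)^{-\theta-1}+O(e^{-\delta t})\Big).
\end{equation}
Here $\alpha\in\R$, $\delta>0$, the functions $C,\tau$ are holomorphic, and $C(0)\ne0$.
\end{enumerate}
Then $f_1,\dots,f_{j_0}$ are differentially independent over $\cM(\C\setminus P)$.
\end{prop}

\begin{proof}
We may use the derivation $\partial=d/dt=-u\,d/du$. Suppose that $\Phi\big((\partial^if_j)_{i,j}\big)=0$ for a non-zero polynomial $\Phi$ over $\cM(\C\setminus P)$, and choose $\Phi$ of least total degree.

The coefficients of $\Phi$ are single valued. So by (a), the expression $\Phi\big((\partial^if_j^\zeta)_{i,j}\big)$ vanishes at $\zeta=n\zeta_0$ for all $n\geq1$. It is a rational function of $\zeta$ over the field $\cM(U)$, hence it is zero. Differentiating at $\zeta=0$ gives
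\begin{equation}\label{eq:linear}
\sum_{i,j}a_{ij}(u)\,\partial^iv_j=0,
\end{equation}
where the $a_{ij}$ are the partial derivatives of $\Phi$ evaluated at $(\partial^if_j)_{i,j}$. They are not all zero, because the degree of $\Phi$ is minimal. They are also meromorphic at $u=0$. After multiplying by a power of $u$, we may assume that they are holomorphic there and that some $a_{ij}(0)\neq0$. By analytic continuation, \eqref{eq:linear} holds on $\Sigma$.

Put $t'=t+\tau(0)$. By \eqref{eq:shape} and Cauchy's estimates,
\[
\partial^iv_j=e^{\alpha t}\big((\partial+\alpha)^i\phi_j+O(e^{-\delta t})\big)\qquad\text{as }t\to+\infty,
\]
where $\phi_j$ is a polynomial in $1/t'$ and $\log t'$. Its term of highest degree in $\log t'$ is
\[
\frac{C(0)}{(j-1)!}\,\frac{(-\log t')^{j-1}}{t'} .
\]
Let $D_j=\sum_ia_{ij}(0)(\partial+\alpha)^i$. Then \eqref{eq:linear} says that $\sum_jD_j\phi_j$ is exponentially small. Being a polynomial in $1/t'$ and $\log t'$, it must be the zero polynomial.

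Take the largest $j$ with $D_j\ne0$. The coefficient of $(\log t')^{j-1}$ gives $D_j(1/t')=0$. This is a contradiction, since $D_j$ has constant coefficients and the derivatives of $1/t'$ are linearly independent over $\C$.
\end{proof}

\section{Parabolic Parameter Model}\label{sec:parabolic}

\begin{defn}\label{def:system}
A \emph{parabolic system} consists of $B_0=T$, invertible matrices $B_1,\dots,B_r$ with positive entries, and weights $w_0(u,\ell),\dots,w_r(u,\ell)$. The weights are holomorphic near $(0,0)$, are real for real arguments, and satisfy the following conditions.
\begin{enumerate}[(i)]
\item Their Taylor coefficients at $\ell=0$ are rational functions of $u$, and $\sum_{i=0}^rw_i(u,0)=1$.
\item $w_i=u^{n_i}\tilde w_i$ with $\tilde w_i$ holomorphic and $\tilde w_i(0,0)>0$, where $n_1=0$ and $n_i\ge1$ for $i\ne1$.
\item $\partial_\ell w_1(0,0)\ne0$.
\end{enumerate}
\end{defn}

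For $i\ge1$, the set $B_i\cdot\overline\HH$ is a compact disc in $\HH$. Fix an open disc $D$ with real center which contains these discs and has closure in $\HH$. Let $\cB$ be the space of functions holomorphic on $D$ and continuous on $\overline D$, with the supremum norm. Define
\[
Qf=\sum_{i=1}^rw_i\,f|B_i,\qquad \cR_wg(x)=\sum_{k\ge0}w^kg(x+k),\qquad \cL(u,\ell,\theta)=\cR_{w_0}Q .
\]
For $|\theta|<\frac12$ we have $\|f|(B_iT^k)\|\le C(1+k)^{1/2}\|f\|$. Hence $\cL$ is a holomorphic family of operators on $\cB$ near $(0,0,0)$. They are compact by Montel's theorem.

Let $(x_0,1)^{\mathsf T}$ and $(1,y_0)$ be the right and left Perron eigenvectors of $B_1$. Let $\Pi f$ be the constant function $f(x_0)$.

\begin{lem}\label{lem:local}
Near $(u,\theta)=(0,0)$ there are holomorphic functions $\ell(u,\theta)\in\C$, $h(u,\theta)\in\cB$ and $\nu(u,\theta)\in\cB^*$ such that, with $\cL=\cL(u,\ell(u,\theta),\theta)$,
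\[
\cL h=h,\qquad \nu\cL=\nu,\qquad h(x_0)=\nu(1)=1 .
\]
At $\theta=0$ we have $\ell=0$ and $h=1$. At $u=0$ we have $\nu=\delta_{x_0}$ and $h=h_*:=\big(\frac{x+y_0}{x_0+y_0}\big)^\theta$. For small $u,\theta>0$ there is a $\theta$-measure with
\begin{equation}\label{eq:eta}
\eta=\sum_{i=0}^rw_i\big(u,\ell(u,\theta)\big)B_i\eta .
\end{equation}
\end{lem}

\begin{proof}
The operator $\cL(0,0,0)$ is composition with $B_1$, and its powers converge in norm to $\Pi$. So $1$ is a simple isolated eigenvalue. It extends to a holomorphic eigenvalue $\rho(u,\ell,\theta)$ with holomorphic right and left eigenvectors.

At $\theta=0$ the eigenfunction is $1$ and
\begin{equation}\label{eq:m}
\rho(u,\ell,0)=\frac{w_1+\dots+w_r}{1-w_0}=1-m(u)\ell+O(\ell^2),
\end{equation}
where $m$ is rational and $m(0)\ne0$. The implicit function theorem now solves $\rho=1$ for $\ell$. At $u=0$ the operator is a multiple of $f\mapsto f|B_1$, for which $h_*$ and $\delta_{x_0}$ are eigenvectors.

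For small $u,\theta>0$, the number $\ell(u,\theta)$ is real, the weights are positive, and $h>0$ on $\overline D\cap\R$. Then $f\mapsto h^{-1}\cL(hf)$ is a Markov operator on the continuous functions on this interval, so it has an invariant probability. Hence $\cL$ fixes a positive measure $\nu_+$ on the interval. Regard $\nu_+$ as the $\theta$-measure $f\mapsto\int f(x,1)\,d\nu_+(x)$ and put $\eta=\sum_kw_0^kT^k\nu_+$. Then $\sum_{i\ge1}w_iB_i\eta=\nu_+=\eta-w_0T\eta$.
\end{proof}

Write $\ell(u,\theta)=\sum_{j\ge1}\ell_j(u)\theta^j$. We will apply Proposition \ref{prop:criterion} to the functions $\ell_j$.

\subsection{Summing the powers of $T$}

Fix a small neighborhood $W$ of $\overline\HH$ in the sphere, and consider functions $g=(x+1)^\theta\psi$ with $\psi\in H^\infty(W)$. For $f\in\cB$, each $f|B_i$ with $i\ge1$ has this form, and the map $f\mapsto\psi$ is bounded and holomorphic in $\theta$.

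For real $y$, expand $g(x)=\sum_{j\ge0}g_j(x+y)^{\theta-j}$ at infinity and define the Borel transform
\[
\hat g(s)=e^{-sy}\sum_{j\ge0}\frac{g_js^j}{\Gamma(j-\theta)} .
\]
It does not depend on $y$, by the binomial theorem and the identity $\binom{\theta-j}n/\Gamma(j+n-\theta)=(-1)^n/(n!\,\Gamma(j-\theta))$. For $|\theta|<\frac12$ we have $|\Gamma(j-\theta)|^{-1}\le C2^j/j!$. So $\hat g$ is entire, and
\begin{equation}\label{eq:borel}
|g_j|\le L\varrho^j\ \text{ for all }j\quad\Longrightarrow\quad|\hat g(s)|\le CL\,|e^{-sy}|\,e^{2\varrho|s|}.
\end{equation}

For $w$ in the slit disc $\{|w|<1\}\setminus(-1,0]$, let $s$ be the principal logarithm of $w$, and set
\begin{equation}\label{eq:deform}
\cE_wg(x)=(-s)^{-\theta-1}\hat g(s)e^{-sx},\qquad
\cR_w^\zeta=\cR_w+\frac{\pi(1-e^{-\zeta\theta})}{\sin\pi\theta}\,\cE_w .
\end{equation}
The operator $\cE_w$ has rank at most one. The factor multiplying it equals $\zeta$ at $\theta=0$, and all its Taylor coefficients in $\theta$ are polynomials in $\zeta$.

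By a \emph{basic loop} we mean a loop which travels inside the slit disc to a point near $1$, makes one small positive turn around $1$, and returns along the same path. The next lemma is an operator version of the classical expansion of the Lerch transcendent at $1$.

\begin{lem}\label{lem:monodromy}
The operators $\psi\mapsto\cR_wg$ from $H^\infty(W)$ to $\cB$ continue along every power of a basic loop, as compact operators depending holomorphically on $w$ and on $|\theta|<\frac12$. After $n$ turns, $\cR_w$ becomes $\cR_w^{2\pi in}$.
\end{lem}

\begin{proof}
Let $-1<s<0$ and $\theta\ne0$, and apply Theorem \ref{thm:plana} to $\phi(y)=e^{sy}g(x+y)$. The last two terms of that formula are holomorphic for $|s|<1$. The first term is $e^{-sx}\int_x^\infty e^{s\xi}g(\xi)\,d\xi$.

Write $g(\xi)=\sum_jg_j\xi^{\theta-j}$, where $|g_j|\le C\|\psi\|(R/2)^j$ for some $R$ depending only on $W$. The integral from $x$ to $R$ is entire in $s$. For the rest we use
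\[
\int_R^\infty e^{s\xi}\xi^{\theta-j}\,d\xi=\Gamma(1+\theta-j)(-s)^{j-\theta-1}-\sum_{n\ge0}\frac{s^nR^{n+1+\theta-j}}{n!\,(n+1+\theta-j)} .
\]
Multiply by $g_j$ and sum over $j$. The double series is entire in $s$. By the reflection formula, the other terms add up to $-\frac{\pi}{\sin\pi\theta}(-s)^{-\theta-1}\hat g(s)$. Therefore
\begin{equation}\label{eq:lerch}
\cR_{e^s}g(x)=\mathcal H_sg(x)+\frac{\pi\big(1-(-s)^{-\theta}\big)}{\sin\pi\theta}\cdot\frac{\hat g(s)e^{-sx}}{-s},
\end{equation}
where $\mathcal H_s$ is single valued and holomorphic for $0<|s|<1$ and $0<|\theta|<\frac12$.

For $\re s<0$, the other two terms in \eqref{eq:lerch} are regular at $\theta=0$. So the Laurent coefficients of $\mathcal H_s$ of negative order in $\theta$ vanish for $\re s<0$, and hence for all $s$. Thus $\mathcal H_s$ is also holomorphic at $\theta=0$. All bounds are locally uniform in $x\in\HH$, which gives compactness. Finally, $n$ turns add $2\pi in$ to $\log(-s)$ in \eqref{eq:lerch}, and this produces \eqref{eq:deform}.
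\end{proof}

\subsection{Continuing the cumulants}

\begin{lem}\label{lem:continue}
For every $j_0$ and every finite $P\subset\C\setminus\{0\}$, the functions $\ell_1,\dots,\ell_{j_0}$ satisfy hypothesis (a) of Proposition \ref{prop:criterion}, with $u_0$ arbitrarily small. The corresponding $v_j$ is the coefficient of $\theta^j$ in
\begin{equation}\label{eq:V}
V=-\frac{\pi\theta}{\sin\pi\theta}\cdot\frac{(-s)^{-\theta-1}\;\nu(e^{-sx})\;\widehat{Qh}(s)}{\nu\big((\partial_\ell\cL)h\big)},\qquad s=\log w_0,
\end{equation}
where everything is evaluated at $\ell=\ell(u,\theta)$.
\end{lem}

\begin{proof}
Put $\cL^\zeta=\cR_{w_0}^\zeta Q=\sum_{a,b}\cL^\zeta_{ab}(u)\ell^a\theta^b$, and drop the superscript when $\zeta=0$. Only the indices $a,b\le j_0$ will be used. Let $w(u)=w_0(u,0)$, a non-constant rational function. By the chain rule, $\cL_{ab}$ is a finite combination of derivatives in $(w,\theta)$ of the operators $f\mapsto\cR_w(f|B_i)$, taken at $(w(u),0)$. The coefficients are rational in $u$.

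We first choose the loop. Let $Z$ be the finite set consisting of $P$, $\infty$, the critical points of $w$ and the poles of those coefficients. Choose a small $u_0>0$ with $w(u_0)\notin w(Z)$, and a basic loop at $w(u_0)$ which avoids $w(Z)$. Over the complement of $w(Z)$ the map $w$ is a finite covering. So some power of the basic loop, say the $k$-th, lifts to a loop $\gamma$ based at $u_0$. Put $\zeta_0=2\pi ik$. By Lemma \ref{lem:monodromy}, $\cL_{ab}$ continues holomorphically along $\gamma^n$, through compact operators, to $\cL_{ab}^{n\zeta_0}$.

Next we look for $\ell^\zeta=\sum_{j=1}^{j_0}\ell_j^\zeta\theta^j$ and $h^\zeta=1+\sum_{j=1}^{j_0}h_j^\zeta\theta^j$, with $h_j^\zeta(x_0)=0$, such that
\begin{equation}\label{eq:formal}
\cL^\zeta(u,\ell^\zeta,\theta)h^\zeta\equiv h^\zeta\pmod{\theta^{j_0+1}} .
\end{equation}
At $\theta=0$ the Borel transform of a constant is zero. So \eqref{eq:m} gives $\cL_{00}^\zeta1=1$ and $\cL^\zeta_{10}1=-m$. The coefficient of $\theta^j$ in \eqref{eq:formal} therefore reads
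\[
(I-\cL_{00}^\zeta)h_j^\zeta+m\ell_j^\zeta=\Psi_j^\zeta .
\]
Here $\Psi_j^\zeta$ is a universal finite sum. Each of its terms is a monomial in $\ell^\zeta_1,\dots,\ell^\zeta_{j-1}$ times some $\cL_{ab}^\zeta$ applied to one of $1,h_1^\zeta,\dots,h_{j-1}^\zeta$.

Let $\cG^\zeta=I-\cL_{00}^\zeta+\Pi$. The left side of the last equation is $\cG^\zeta(h_j^\zeta+m\ell_j^\zeta)$. So whenever $\cG^\zeta$ is invertible and $m\neq0$, the unique solution is
\begin{equation}\label{eq:recursion}
\ell_j^\zeta=m^{-1}\,\Pi(\cG^\zeta)^{-1}\Psi_j^\zeta,\qquad h_j^\zeta=(I-\Pi)(\cG^\zeta)^{-1}\Psi_j^\zeta .
\end{equation}

At $u=0$ we have $(\cL_{00}-\Pi)^n=\cL_{00}^n-\Pi\to0$, so $\cG$ is invertible for small $u$. For $\zeta=0$, the recursion \eqref{eq:recursion} thus produces the Taylor coefficients of the functions $\ell$ and $h$ of Lemma \ref{lem:local}. Applying Theorem \ref{thm:fredholm} on a chain of discs, we continue $\cG^{-1}$ meromorphically along $\gamma^n$. By induction on $j$, the function $\ell_j$ then continues to $\ell_j^{n\zeta_0}$.

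On a small disc $U$ about $u_0$ we have $\cG^\zeta=\cG-\zeta\mathcal F$, where $\mathcal F$ has rank at most one by \eqref{eq:deform}. With $\chi=\operatorname{tr}(\cG^{-1}\mathcal F)$,
\begin{equation}\label{eq:SM}
(\cG^\zeta)^{-1}=\cG^{-1}+\frac{\zeta}{1-\zeta\chi}\,\cG^{-1}\mathcal F\cG^{-1}.
\end{equation}
Each $\cL_{ab}^\zeta$ is a polynomial in $\zeta$. Hence $\ell_j^\zeta\in\mathcal O(U)[\zeta,(1-\zeta\chi)^{-1}]$, which proves (a).

Finally, differentiate \eqref{eq:formal} in $\zeta$ at $\zeta=0$ and apply $\nu$. The terms containing $\partial_\zeta h^\zeta$ cancel because $\nu\cL=\nu$. What remains is
\[
\frac{\pi\theta}{\sin\pi\theta}\,\nu(\cE_{w_0}Qh)+\nu\big((\partial_\ell\cL)h\big)\sum_{j=1}^{j_0}v_j\theta^j\equiv0\pmod{\theta^{j_0+1}} .
\]
The factor $\nu((\partial_\ell\cL)h)$ equals $-m(0)\ne0$ at $u=\theta=0$, so \eqref{eq:V} follows.
\end{proof}

\subsection{The behavior at $u=0$}

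Say that a function of $(t,\theta)$ is of \emph{positive type} if it equals $e^{\alpha t}\big(C(\theta)+O(e^{-\delta t})\big)$ on $\Sigma$, with $\alpha\in\R$, $\delta>0$, $C$ holomorphic and $C(0)>0$. Finite sums and products of such functions are again of positive type. No cancellation can occur, so the exponent $\alpha$ of a sum is the largest exponent of its terms.

\begin{lem}\label{lem:asymp}
The function \eqref{eq:V} extends holomorphically to $\Sigma$ and has the form \eqref{eq:shape}.
\end{lem}

\begin{proof}
On $\Sigma$ we take
\begin{equation}\label{eq:s}
s=-n_0t+\log\tilde w_0\big(u,\ell(u,\theta)\big)=-n_0\big(t+\tau(\theta)\big)+O(e^{-t}),
\end{equation}
where $\tau(0)$ is real. This defines the extension. It also shows that $e^{-sy}$ is of positive type with exponent $n_0y$ for every real $y$. The weights are of positive type too.

Let $\varepsilon=1/(8n_0)$. For $M=\smat abcd$ put $M^\#=\smat dbca$. Then
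\[
(MM')^\#=M'^\#M^\#,\qquad T^\#=T,\qquad M^{-1}\cdot(-x)=-M^\#\cdot x .
\]
A positive matrix maps $\HH$ into a compact subset of $\HH$ and strictly contracts the hyperbolic metric, while $T^k$ does not expand that metric. So we can fix $N$ such that every product of $N$ matrices $B_iT^k$, and every product of $N$ matrices $B_i^\#T^k$, maps $\overline\HH$ to a set of diameter at most $\varepsilon$. Here $i\ge1$ and $k\ge0$.

Let $\cL_K$ be the part of $\cL$ with $k<K$, so that $\cL^N=\cL_K^N+O(u^K)$. By \eqref{eq:borel}, there is a constant $C_0$ such that $\|e^{-sx}\|=O(e^{C_0t})$ and $\widehat{Qf}(s)=O(\|f\|e^{C_0t})$ for $f\in\cB$. Fix $K>C_0+1$. Then
\begin{equation}\label{eq:trunc}
\nu(e^{-sx})=\nu(\cL_K^Ne^{-sx})+O(e^{-t}),\qquad
\widehat{Qh}(s)=\widehat{Q\cL_K^Nh}(s)+O(e^{-t}).
\end{equation}
The main terms in \eqref{eq:trunc} are finite sums, which we treat term by term.

A term of the first sum is a product of weights times $\nu(e^{-sx}|M)$, where $M=\smat abcd$ is a product of $N$ matrices $B_iT^k$. We have $\nu=\delta_{x_0}+O(u)$ and $\|e^{-sx}|M\|\le C|e^{-sM\cdot x_0}|e^{\varepsilon|s|}$. Therefore
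\[
\nu(e^{-sx}|M)=e^{-sM\cdot x_0}\big((cx_0+d)^\theta+O(e^{-t/2})\big).
\]
So every term is of positive type. The term with $M=B_1^N$ has exponent $n_0x_0>0$, which makes the error in \eqref{eq:trunc} negligible. Hence $\nu(e^{-sx})$ is of positive type.

A term of the second sum is a product of weights times $\widehat{h|M'}(s)$, where
\[
M'=B_{i_0}M,\qquad M=T^{k_1}B_{i_1}\cdots T^{k_N}B_{i_N}.
\]
The disc $\Delta=M^{-1}\cdot(-\overline\HH)=-M^\#\cdot\overline\HH$ has diameter at most $\varepsilon$. It contains the points $-y=M'^{-1}\cdot\infty$ and $-y'=M'^{-1}\cdot(-y_0)$. For $f\in\cB$, the function $f(M'\cdot x)$ is holomorphic and bounded by $\|f\|$ outside $\Delta$, including at $\infty$. Cauchy's estimates on $|x+y|>\varepsilon$ and \eqref{eq:borel} give
\[
\big|\widehat{f|M'}(s)\big|\le C\|f\|\,|e^{-sy}|\,e^{2\varepsilon|s|}\le C\|f\|\,|e^{-sy'}|\,e^{3\varepsilon|s|}.
\]
We apply this to $f=h-h_*=O(u)$. Since $h_*|M'=L^\theta(x+y')^\theta$ for a constant $L>0$, we get
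\[
\widehat{h|M'}(s)=e^{-sy'}\Big(\frac{L^\theta}{\Gamma(-\theta)}+O(e^{-t/2})\Big).
\]
The term with $M'=B_1^{N+1}$ has exponent $n_0y_0>0$. Summing the terms gives
\[
\widehat{Qh}(s)=e^{\alpha_1t}\Big(\frac{C_1(\theta)}{\Gamma(-\theta)}+O(e^{-\delta t})\Big),\qquad C_1(0)>0 .
\]

Now insert both estimates and \eqref{eq:s} into \eqref{eq:V}. The denominator is holomorphic and non-zero at $u=\theta=0$, and $1/\Gamma(-\theta)$ has a simple zero at $\theta=0$. This gives \eqref{eq:shape}.
\end{proof}

Proposition \ref{prop:criterion} and Lemmas \ref{lem:continue} and \ref{lem:asymp} together prove the main result of this section.

\begin{thm}\label{thm:system}
For every parabolic system and every finite set $P\subset\C\setminus\{0\}$, the functions $\ell_1,\ell_2,\dots$ are differentially independent over $\cM(\C\setminus P)$.
\end{thm}

\begin{remark}\label{rem:shift}
Positivity of the matrices can be relaxed slightly. Suppose that $B_1,\dots,B_r$ are non-negative and invertible, and that their zero entries all occupy the same diagonal position. Conjugation by $\smat1\varepsilon01$ fixes $T$, and it changes the diagonal of $\smat abcd$ to $(a+\varepsilon c,\,d-\varepsilon c)$. For small $\varepsilon$ of the right sign, all entries become positive. We use this below without further comment.
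\end{remark}

\section{$\Bernoulli(p)$ Parameter Model}\label{sec:bern}

\subsection{The cumulants}

The model \eqref{eq:bern} is the pair $A=J$, $B=\smat1110$. Here $B$ is primitive and $BA=T$, so the next theorem applies to it.

\begin{thm}\label{thm:pairs}
Let $A,B$ be non-negative $2\times2$ matrices of determinant $\pm1$. Suppose that $B$ is primitive and that some product of $A$'s and $B$'s is parabolic. Then $\lambda,\sigma^2,\kappa_3,\dots$ are differentially independent over $\cM(\C)$.
\end{thm}

\begin{proof}
We first put the pair in normal form. A non-negative parabolic matrix is triangular, so it fixes $0$ or $\infty$. The matrix $B$ fixes neither point, so Theorem \ref{thm:lepage} and Lemma \ref{lem:eigen} apply. Both $A$ and $B$ map $(0,\infty)$ into itself. Hence, as we apply the letters of the parabolic word one at a time to its fixed point, we never leave $\{0,\infty\}$.

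If the word is a power of $A$, then $A$ is parabolic. After conjugating by a positive diagonal matrix, and by $J$ if necessary, we have $A=T$.

Suppose instead that the word contains $B$. Conjugating by $J$ if necessary, we may assume $B\cdot0\in(0,\infty)$. Then every $B$ in the word acts by $\infty\mapsto0$, and to return to $\infty$ we need $A\cdot0=\infty$. If $A\cdot\infty=0$, then $A^2=I$. Otherwise the only zero entry of $A$ is the lower right one. In both cases the word is conjugate to a power of $AB$. So $AB$ is parabolic, and a diagonal conjugation gives $AB=T$.

Put $u=1-p$ and $z=e^{-\ell}$. To each of the three normal forms we attach a parabolic system:
\[
\begin{array}{lllll}
A=T: & B_1=B, & w_0=zu, & w_1=zp;\\[3pt]
AB=T,\ A^2=I: & B_1=B, & w_0=zuw_1, & w_1=zp/(1-z^2u^2);\\[3pt]
AB=T,\ A^2\ne I: & B_1=B^2,\ B_2=A, & w_0=z^2up, & w_1=z^2p^2, & w_2=zu .
\end{array}
\]
The conditions of Definition \ref{def:system} are immediate. For small $u,\theta>0$, take $\ell=\ell(u,\theta)$ and $\eta$ as in \eqref{eq:eta}. Put $X_1=zpB$ and $X_2=zuA$.

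In the first case, \eqref{eq:eta} says that $\eta=(X_1+X_2)\eta$. In the second case it reads $(1-z^2u^2)\eta=(1+X_2)X_1\eta$, and applying $1-X_2$ gives the same conclusion. In the third case we use the identity
\begin{equation}\label{eq:factor}
(1-X_1-X_2)(1+X_1)=1-X_1^2-X_2-X_2X_1 .
\end{equation}
The right side annihilates $\eta$, so $X_1+X_2$ fixes the $\theta$-measure $(1+X_1)\eta$.

In all cases Lemma \ref{lem:eigen} gives $\Lambda(1-u,\theta)=\ell(u,\theta)$ for small $u,\theta>0$. Hence $\kappa_j(1-u)=j!\,\ell_j(u)$, and Theorem \ref{thm:system} with $P=\emptyset$ completes the proof.
\end{proof}

\subsection{The sequence $c_n$}

The integers $c_n=3,15,480,1528800,\dots$ of \cite[Definitions 3.1 and 3.2]{MMPPS} can be written as
\[
c_n=\prod_{\epsilon\in\{0,1\}^n}\begin{pmatrix}1&1\end{pmatrix}\mat{\epsilon_n}110\cdots\mat{\epsilon_1}110\begin{pmatrix}2\\1\end{pmatrix},\qquad n\ge0 .
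\]
It is shown there that $\log c_n/(n2^n)\to\lambda(\frac12)$. The apparent lack of a recursion is noted in \cite[Remark 3.1]{MMPPS}.

\begin{thm}\label{thm:cn}
The series $f(u)=\sum_{n\ge0}u^n\log c_n$ satisfies no algebraic differential equation over $\cM(\C)$. In particular, there are no real polynomials $P_0,\dots,P_r$, not all zero, such that $\prod_{i=0}^rc_{n+i}^{P_i(n)}=1$ for all large $n$.
\end{thm}

\begin{proof}
We have $f=\partial_\theta\mathcal Z(u,0)$, where $\mathcal Z(u,\theta)$ is the sum over all $n$ and $\epsilon$ of $u^n$ times the $\theta$-th power of the corresponding factor of $c_n$.

Conjugation by $J$ turns the two letters into $J$ and $JT$, and the column vector into $(1,2)^{\mathsf T}$. A word splits uniquely into blocks $J^k(JT)$ followed by a power of $J$. Each block equals $JT$ or $T$, with total weights $w_1=u/(1-u^2)$ and $w_0=uw_1$ respectively.

Let $B_1$ be the positive conjugate of $JT$ from Remark \ref{rem:shift}, and choose $D$ to contain $\frac12+\varepsilon$ and $2+\varepsilon$. Define $Q$ and $\cL=\cR_{w_0}Q$ as in Section \ref{sec:parabolic}. Then $\cL=O(u)$ and
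\[
\mathcal Z=\omega\big((I-\cL)^{-1}\cR_{w_0}g\big),\qquad g=(x+1-\varepsilon)^\theta,\qquad
\omega(\phi)=\frac{2^\theta\phi(\frac12+\varepsilon)+u\,\phi(2+\varepsilon)}{1-u^2}.
\]

Define $\mathcal Z^\zeta$ by replacing $\cR_{w_0}$ with $\cR_{w_0}^\zeta$ throughout. Choose $\gamma$ as in the proof of Lemma \ref{lem:continue}, avoiding $u=\pm1$. The only inverse occurring in $\partial_\theta\mathcal Z(u,0)$ is that of $I-\cL|_{\theta=0}$. So Lemma \ref{lem:monodromy}, Theorem \ref{thm:fredholm} and \eqref{eq:SM} give hypothesis (a) of Proposition \ref{prop:criterion} for $f^\zeta=\partial_\theta\mathcal Z^\zeta(u,0)$.

For hypothesis (b), put $s=\log w_0$ and $g_*=g+Q(I-\cL)^{-1}\cR_{w_0}g$. Then
\[
V=\partial_\zeta\mathcal Z^\zeta\big|_{\zeta=0}=\frac{\pi\theta}{\sin\pi\theta}\,(-s)^{-\theta-1}\,\omega\big((I-\cL)^{-1}e^{-sx}\big)\,\widehat{g_*}(s).
\]
Truncate the Neumann series and the series $\cR_{w_0}$ at a high order. As in \eqref{eq:trunc}, this changes each of the last two factors by $O(e^{-t})$.

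The first of them becomes a finite sum of products of weights and terms $L^\theta e^{-sy}$ with $L,y>0$. The second becomes such a sum divided by $\Gamma(-\theta)$, because each $g|M$ has the form $L^\theta(x+y)^\theta$. Both sums are of positive type, and their terms of order zero in $u$ already have positive exponent. Hence $V$ has the form \eqref{eq:shape}, and Proposition \ref{prop:criterion} applies with $j_0=1$.

Finally, a recursion $\sum_iP_i(n)\log c_{n+i}=0$ would give a linear differential equation for $f$ over $\C(u)$.
\end{proof}

We close the section with two remarks on Theorem \ref{thm:pairs}.

\begin{remark}
A non-zero analytic function has countably many zeros. So for all but countably many $p\in(0,1)$, the numbers $p,\lambda(p),\sigma^2(p),\kappa_3(p),\dots$ are algebraically independent over $\mathbb Q$.
\end{remark}

\begin{remark}\label{rem:sharp}
The parabolic product cannot be omitted. If $A$ and $B$ both have positive entries, run the recursion \eqref{eq:recursion} for the operator $\cL f=e^{-\ell}\big(p\,f|B+(1-p)\,f|A\big)$. Theorem \ref{thm:fredholm} then shows that every $\kappa_j$ belongs to $\cM(\C)$. On the other hand, we do not know whether the conclusion holds for the pair of shears studied in \cite{ST}, where neither matrix is primitive.
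\end{remark}

\section{Random Sign Parameter Model}\label{sec:sign}

Fix an integer $k\ge3$ and put $\beta=2\cos(\pi/k)$. Consider $g_{n+1}=\beta g_n\pm g_{n-1}$ with independent signs, where the plus sign has probability $p$. The corresponding pair is
\[
B=\mat\beta110,\qquad A=\mat\beta{-1}10=BH,\qquad\text{where }H=\mat100{-1}.
\]
Following \cite{JRR10}, we use the blocks
\[
F_j=A^jB=\frac1{s_1}\mat{s_{j+2}}{s_{j+1}}{s_{j+1}}{s_j},\qquad s_j=\sin\frac{j\pi}k .
\]
They are non-negative for $0\le j\le k-2$, and $F_{k-1}=-H$. In \cite{JRR10} the random product is reduced to independent blocks $F_0,\dots,F_{k-2}$ with geometric probabilities. We need a version of this reduction which also keeps track of time.

\begin{lem}\label{lem:blocks}
Let $0<p<1$ and $q=1-p$. Suppose that $a,b>0$ and $z=e^{-\ell}>0$ satisfy
\begin{equation}\label{eq:ab}
a=z\big(p+qab^{k-1}\big),\qquad b=z\big(q+pab^{k-1}\big).
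\end{equation}
If some $\theta$-measure satisfies $\eta=\sum_{j=0}^{k-2}ab^jF_j\eta$, then $\ell=\Lambda(p,\theta)$.
\end{lem}

\begin{proof}
Applying $bA$ to the equation for $\eta$ gives $bA\eta=\eta-aB\eta+ab^{k-1}H\eta$. So the $\theta$-measure $\eta'=(1+ab^{k-1}H)\eta$ equals $(aB+bA)\eta$. Since $BH=A$ and $AH=B$, the equations \eqref{eq:ab} give
\[
z(pB+qA)\eta'=z\big(p+qab^{k-1}\big)B\eta+z\big(q+pab^{k-1}\big)A\eta=\eta' .
\]
A line invariant under $A$ and $B$ would be invariant under $H$. It would then be a coordinate axis, and $B$ preserves neither axis. Thus Lemma \ref{lem:eigen} applies.
\end{proof}

\begin{thm}\label{thm:sign}
For every integer $k\ge3$, the cumulants $\lambda,\sigma^2,\kappa_3,\dots$ of the recursion $g_{n+1}=2\cos(\pi/k)g_n\pm g_{n-1}$ are differentially independent over $\cM(\C)$.
\end{thm}

\begin{proof}
Parametrize the bias by
\[
p(u)=\frac{(1-u)(1-u^{k-1})}{1-2u^{k-1}+u^k}=1-u+O(u^2).
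\]
For $\ell=0$, the system \eqref{eq:ab} has the solution $a=(1-u)/(1-u^{k-1})$, $b=u$. This solution satisfies $\sum_{j=0}^{k-2}ab^j=1$.

At $u=\ell=0$ the Jacobian of the system in $(a,b)$ is the identity, because $k\ge3$. So the solution extends to holomorphic functions $a(u,\ell)$ and $b(u,\ell)$, real for real arguments. By implicit differentiation, their Taylor coefficients in $\ell$ are rational in $u$. At $u=0$ the solution is $(a,b)=(e^{-\ell},0)$. Hence $b=u\tilde b$ with $\tilde b$ holomorphic and $\tilde b(0,0)=1$.

Put $X_1=aF_0$ and $X_2=\sum_{j=1}^{k-2}ab^jF_j$, so that
\begin{equation}\label{eq:hecke}
X_1^2+X_2+X_2X_1=a^2F_0^2+\sum_{j=1}^{k-2}ab^jF_j+\sum_{j=1}^{k-2}a^2b^jF_jF_0 .
\end{equation}
All matrices on the right have positive entries, except for
\[
F_{k-2}=\mat011\beta\qquad\text{and}\qquad F_{k-2}F_0=\mat10{2\beta}1 .
\]
Conjugate by $J$, then by a diagonal matrix, and then as in Remark \ref{rem:shift}. This turns \eqref{eq:hecke} into a parabolic system. The matrix $T$ comes from $F_{k-2}F_0$ and has weight $w_0=a^2b^{k-2}$. The matrix $B_1$ comes from $F_0^2$ and has weight $w_1=a^2$. By \eqref{eq:factor}, the weights sum to $1$ at $\ell=0$.

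For small $u,\theta>0$, take $\ell=\ell(u,\theta)$ and $\eta$ as in \eqref{eq:eta}, and undo the conjugation. By \eqref{eq:factor}, the $\theta$-measure $(1+X_1)\eta$ satisfies the hypothesis of Lemma \ref{lem:blocks}. Therefore $\kappa_j(p(u))=j!\,\ell_j(u)$ for small $u>0$.

Let $P$ be the set of poles of $p(u)$ in $\C$. Since $d/dp=p'(u)^{-1}d/du$, a non-trivial differential relation among the $\kappa_j$ over $\cM(\C)$ would give one among the $\ell_j$ over $\cM(\C\setminus P)$. Theorem \ref{thm:system} rules this out.
\end{proof}

\begin{remark}
By \cite[Theorem 1.1]{JRR08}, the growth rate of the non-linear recursion $g_{n+1}=|g_n\pm g_{n-1}|$ for $\frac13<p<1$ is obtained from $\lambda$ for $k=3$ by a non-constant algebraic change of parameter. So it also satisfies no algebraic differential equation over $\C(p)$.
\end{remark}

\section{Positive Matrix Model}\label{sec:positive}

In view of Remark \ref{rem:sharp}, the field $\cM(\C)$ is too large for positive matrices. Over $\C(p)$, however, differential independence is typical in every dimension.

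\begin{lem}\label{lem:entries}
For $d\times d$ matrices $A,B$ with positive entries, $\Lambda$ is analytic near $[0,1]\times\{0\}$, and its Taylor coefficients at $(p,\theta)=(1,0)$ are real analytic in $(A,B)$. If $d=2$, $B$ is fixed and $A\to T$, then these coefficients converge to those of the pair $(T,B)$.
\end{lem}

\begin{proof}
Write $\langle\mathbf x\rangle=\sum_ix_i$ and consider the operator
\[
\mathcal Pf(\mathbf x)=\mathbb E\Big[\langle Y_1\mathbf x\rangle^\theta f\big(Y_1\mathbf x/\langle Y_1\mathbf x\rangle\big)\Big].
\]
For real $\theta$ and $0\le p\le1$, an eigenfunction which is real and uniformly close to $1$ on the open simplex has eigenvalue $e^{\Lambda}$. This is because $\langle S_n\mathbf x\rangle$ is comparable to $\|S_n\|$ when $\mathbf x$ is positive.

We use a section of the complex cone of \cite{Rugh10}, namely the bounded set
\[
\Omega=\{\mathbf x\in\C^d:\ \langle\mathbf x\rangle=1,\ \re(x_i\bar x_j)>0\text{ for all }i,j\}.
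\]
If all entries of $M$ are at least $c>0$, then $\re\big((M\mathbf x)_i\overline{(M\mathbf x)_j}\big)\ge c^2$ and $\re\langle M\mathbf x\rangle\ge c$ on $\Omega$. So the projective action of $M$ maps $\Omega$ into a compact subset of $\Omega$. It follows that $\mathcal P$ acts on $H^\infty(\Omega)$ and depends holomorphically on $(p,\theta,A,B)$ near any positive pair.

By Birkhoff's contraction theorem, long products of $A$ and $B$ map $\Omega$ to sets of uniformly small diameter. Hence, for $\theta=0$ and $0\le p\le1$, the operator $\mathcal P$ fixes the constants and has spectral radius less than $1$ on the quotient by them. Perturbation theory gives the first assertion.

For the second, let $\mathcal P$ act on $C^1$ functions on the real simplex, and let $A$ range over the non-negative matrices near $T$. At $(p,\theta)=(1,0)$ the operator does not depend on $A$, and $1$ is a simple isolated eigenvalue. On a small fixed polydisc about $(1,0)$, the perturbation is holomorphic, small in norm uniformly in $A$, and strongly continuous in $A$. By the Neumann series for the resolvent, the spectral projection is strongly continuous in $A$. So the eigenvalue converges boundedly on the polydisc as $A\to T$, and the Taylor coefficients converge by Cauchy's formula.
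\end{proof}

\begin{thm}\label{thm:generic}
Let $d\ge2$. For all pairs of positive $d\times d$ matrices outside a countable union of proper real analytic subsets, the cumulants are differentially independent over $\C(p)$. In particular, this holds for Lebesgue almost every pair.
\end{thm}

\begin{proof}
A relation over $\C(p)$ is a linear dependence over $\C$ within a finite set of monomials in $p$ and the derivatives $\kappa_j^{(i)}$. There are countably many such sets, so we fix one. It is linearly dependent exactly when all maximal minors of its matrix of Taylor coefficients at $p=1$ vanish. By Lemma \ref{lem:entries}, these minors are real analytic on the connected set of positive pairs. It suffices to find one pair for which some minor is non-zero.

First let $d=2$ and $B=\smat2111$. By Theorem \ref{thm:pairs}, some minor is non-zero for the pair $(T,B)$. By Lemma \ref{lem:entries}, it stays non-zero for positive $A$ close to $T$.

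For general $d$, choose a non-negative $d\times2$ matrix $M_1$ with no zero row and a non-negative $2\times d$ matrix $M_2$ with no zero column, such that $M_2M_1=I$. The pair $(M_1AM_2,M_1BM_2)$ has positive entries and the same function $\Lambda$ as $(A,B)$.
\end{proof}

\end{document}
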